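\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\eps}{\varepsilon}

\title{\bf Minimax variance estimation and asymptotically exact confidence intervals under the heterogeneous additive treatment effect model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

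\begin{abstract}
Design-based confidence intervals are usually conservative, because the randomization variance involves potential outcomes that are never observed together. We determine when this can be avoided in network experiments. We study Bernoulli trials on $N$ units under the heterogeneous additive treatment effect model, with bounded outcomes and a spillover matrix of bounded norm. The unknown spillovers travel along a hidden part of an arbitrary observed network of degree at most $d$. For the Horvitz--Thompson estimators of the indirect and global effects, when the variance is at least a small multiple of $d/N$, the minimax relative error in estimating it on the worst network is of order
\[
\min\{1,\ 1/d+d/\sqrt N\}.
\]
Consistent estimation is therefore possible on every network exactly when $1\ll d\ll\sqrt N$. In this window, an explicit estimator that uses a known outcome bound attains the rate. It yields intervals with asymptotically exact coverage, also after adjustment for a fixed number of bounded eigenvectors or covariates, provided the adjusted variance satisfies the same lower bound. When $\sqrt N\ll d\ll N$, there are networks on which every uniformly valid interval is, at some parameter values, longer than the oracle Wald interval by any prescribed factor. For that regime we give an interval that remains valid and is exact under a condition that can be checked from the data.
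\end{abstract}

\section{Introduction}

Platforms and social scientists often randomize connected units independently and then ask what would happen if everyone were treated. The heterogeneous additive treatment effect (HATE) model makes this question answerable while allowing a separate unknown spillover on every edge \citep{sussman,yu22,cortez}. Under this model, \citet{lu} proved design-based central limit theorems for the Horvitz--Thompson estimators of \citet{hu}. These estimate the direct, indirect and global average treatment effects (DATE, IATE and GATE). Building on \citet{liwager}, they also showed that eigenvector adjustment can reduce the variance of the last two to the order of the network density $\rho_N$.

A confidence interval also needs a variance estimator. Already without interference, the randomization variance cannot be estimated consistently \citep{neyman,agl}. Interference adds a component that depends on products of the unknown edge effects. \citet{lu} cover this component by doubling an estimator that is itself conservative. When the variance is of order $\rho_N$, the component can account for half of it, so it cannot be ignored. Their work leaves open whether the doubling, or any conservativeness at all, is necessary.

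We answer this question for the IATE and GATE. Throughout, the model parameters are bounded, a bound on the outcomes is known, and the variance is at least of the order of the degree divided by $N$. We make four contributions.

First, we construct a variance estimator with relative error $O(1/d+d/\sqrt N)$ on every network of degree at most $d$. The network may be directed and highly clustered. The spillovers may have arbitrary signs and may be concentrated on a few hidden edges. We impose no homogeneity and no random graph model.

Second, we prove a matching lower bound over all estimators. The term $1/d$ comes from Neyman's obstruction. The term $d/\sqrt N$ comes from a different one: baseline outcomes that contribute nothing to the variance can conceal the spillovers that determine it.

Third, suppose that the average degree diverges and is $o(\sqrt N)$. Under regularity conditions implied by those of \citet{lu}, our Wald intervals have limiting coverage equal to the nominal level. Their length is asymptotically that of the interval based on the true variance. This holds with or without adjustment for a fixed number of eigenvectors.

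Fourth, we study denser networks. For $\sqrt N\ll d\ll N$, the doubling cannot be avoided in the worst case, and neither can a large loss in length, however the interval is centered. We give a data-driven interval that is valid for all $1\ll d\ll N$. It is exact in the partial interference and marketplace examples of \citet{lu}, under their homogeneity assumptions.

Most existing design-based variance estimators under interference target an upper bound. Examples include the bounds of \citet{as} and \citet{hms}, the network HAC estimator of \citet{leung}, the Neyman jackknife of \citet{park}, and the estimator of \citet{klosin}. \citet{chatto} study variance estimation under additive interference within clusters, \citet{msj} use a jackknife for related quadratic forms, and \citet{yzl} build on the estimators of \citet{lu} for covariate adjustment. The closest positive result is that of \citet{harshaw}. They use linearity to recover products of coefficients from products of outcomes, and obtain an unbiased variance estimator that is consistent on sparse graphs. We borrow that principle. Their model has known exposure weights and one slope per unit, whereas ours has one unknown slope per edge. To our knowledge, the minimax rate and the threshold $\sqrt N$ for variance estimation are new.

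Section~\ref{sec:frame} sets up the model. Section~\ref{sec:var} presents the variance estimator and the minimax theorem. Section~\ref{sec:ci} treats confidence intervals, Section~\ref{sec:dense} treats dense networks, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:con} concludes. All proofs are in the Supplementary Material.

\section{Framework and notation}\label{sec:frame}

The treatments $Z_1,\ldots,Z_N$ are independent Bernoulli$(r_1)$ variables, where $r_1\in(0,1)$ is fixed and $r_0=1-r_1$. They are the only source of randomness. We observe a directed network with adjacency matrix $E\in\{0,1\}^{N\times N}$ and $E_{ii}=0$. We say that $i$ \emph{follows} $j$ if $E_{ij}=1$. The HATE model is
\begin{equation}\label{eq:model}
Y_i=\alpha_i+\theta_iZ_i+\sum_j\gamma_{ij}Z_j,\qquad \gamma_{ij}=0\ \text{ if }E_{ij}=0.
\end{equation}
The hidden network is the unknown support of $(\gamma_{ij})$. The estimands are
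\[
\tau_\dir=\frac1N\sum_i\theta_i,\qquad \tau_\ind=\frac1N\sum_{i,j}\gamma_{ij},\qquad \tau_\tot=\tau_\dir+\tau_\ind.
\]

\begin{assumption}\label{a:bound}
There is a constant $L$ such that $|\alpha_i|$, $|\theta_i|$ and $\sum_j|\gamma_{ij}|$ are at most $L$ for all $i$, and the matrix $(|\gamma_{ij}|)$ has operator norm at most $L$. A constant $\kappa\ge\max_{i,z}|Y_i(z)|$ is known.
\end{assumption}

The first sentence follows from Assumptions 1 and 3(ii) of \citet{lu}. If $L$ is known, one may take $\kappa=3L$.

Let $A=E+I$ and $\rho_N=N^{-2}\sum_{i,j}E_{ij}$. The network has \emph{degree at most $d$} if all row and column sums of $A$ are at most $d$. This implies $\|A\|_\op\le d$. Put
\[
s=(r_1r_0)^{1/2},\qquad X_j=(Z_j-r_1)/s,\qquad \omega=(r_0-r_1)/s,
\]
so that $X_j^2=1+\omega X_j$. Define the follower totals $u^\ind=E^\top Y$ and $u^\tot=A^\top Y$. For $\star\in\{\ind,\tot\}$, the Horvitz--Thompson estimators are
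\[
\hat\tau_\star=\frac{T_\star}{Ns},\qquad T_\star=\sum_jX_ju_j^\star,\qquad \hat\tau_\dir=\hat\tau_\tot-\hat\tau_\ind.
\]
Write $V_\star=\Var(T_\star)$ and $\sigma_\star^2=\Var(\hat\tau_\star)=V_\star/(Ns)^2$.

{\bf Notation.} Model \eqref{eq:model} can be written as $Y=\Ex Y+GX$, where $G_{ii}=s\theta_i$ and $G_{ij}=s\gamma_{ij}$ for $i\neq j$. Hence
\[
u^\star=v^\star+M^\star X,\qquad v^\star=\Ex u^\star,\qquad M^\ind=E^\top G,\qquad M^\tot=A^\top G.
\]
Without a superscript, $u$, $v$ and $M$ refer to $\star=\tot$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$.

\section{Estimating the variance}\label{sec:var}

\subsection{The reciprocal term}

Since $\hat\tau_\star$ contrasts the follower totals of treated and control units, we start from Neyman's estimator for those totals. We also define a term that it misses:
\[
\hat U_\star=\sum_jX_j^2(u_j^\star)^2,\qquad Q=\sum_{j\ne l}M_{jl}M_{lj}.
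\]

\begin{proposition}\label{p:decomp}
We have $\Ex\hat\tau_\star=\tau_\star$ and
\begin{equation}\label{eq:V}
V_\star=\sum_j(v_j^\star+\omega M^\star_{jj})^2+\sum_{j\ne l}\big\{(M^\star_{jl})^2+M^\star_{jl}M^\star_{lj}\big\}\le 2\,\Ex\hat U_\star.
\end{equation}
Under Assumption~\ref{a:bound}, $V_\star=\Ex\hat U_\star+Q+O(N)$, uniformly over all networks.
\end{proposition}

The equality in \eqref{eq:V} restates Propositions 3 and 4 of \citet{lu}. The $O(N)$ remainder contains Neyman's unidentified term, and it is negligible when $V_\star$ is at least of order $Nd$ and $d\to\infty$. The difficulty lies in $Q$, which we call the reciprocal term. Each summand multiplies the effect of $l$ on the followers of $j$ by the effect of $j$ on the followers of $l$. The sum can have either sign and can be of order $Nd$.

\subsection{Estimating the reciprocal term}

For each pair of units, define the number of common followers and their outcome total,
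\[
n_{jl}=\sum_iA_{ij}A_{il},\qquad B_{jl}=\sum_iA_{ij}A_{il}Y_i.
\]
The total $B_{jl}$ is affine in $X$. Its coefficient on $X_l$ is $M_{jl}$, and its coefficient on $X_j$ is $M_{lj}$. It follows that
\[
\hat Q_0=\frac12\sum_{j\ne l}X_jX_lB_{jl}^2
\]
is unbiased for $Q$. However, $B_{jl}$ can be of order $d$ even when every follower total has mean zero. The variance of $\hat Q_0$ can then be of order $Nd^5$, which is small enough only if $d\ll N^{1/3}$.

We remove this noise with a control variate. The difference $u_j-B_{jl}$ involves only outcomes that $l$ cannot affect. Therefore $X_jX_l\,\phi(B_{jl}-u_j)$ has mean zero for every fixed function $\phi$. We use Huber's function
\[
\phi_a(t)=\begin{cases}t^2,&|t|\le a,\\ 2a|t|-a^2,&|t|>a.\end{cases}
\]
Its quadratic part cancels the large values of $B_{jl}^2$. Its linear part limits the noise from pairs with few common followers. Given $d$, let
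\[
J=\Big\{j:\ n_{jj}\le d,\ \sum_ln_{jl}\le d^2\Big\}.
\]
This set contains every unit if the network has degree at most $d$. Our estimator is
\begin{equation}\label{eq:Qhat}
\hat V_\star=(\hat U_\star+\hat Q)_+,\qquad
\hat Q=\frac12\sum_{j,l\in J,\ j\ne l}X_jX_l\big\{B_{jl}^2-\phi_{\kappa n_{jl}}(B_{jl}-u_j)\big\}.
\end{equation}
Pairs with $n_{jl}=0$ contribute zero, so on a network of degree at most $d$ the computation takes $O(Nd^2)$ operations.

\begin{proposition}\label{p:Q}
Under Assumption~\ref{a:bound}, if $\|A\|_\op\le d$, then
\[
\Ex\hat Q=\sum_{j,l\in J,\ j\ne l}M_{jl}M_{lj},\qquad \Var(\hat Q)\le Cd^3(\|v\|^2+Nd),
\]
where $C$ depends only on $r_1$, $L$ and $\kappa$.
\end{proposition}

\subsection{Minimax rate}

Fix $L$ and take $\kappa=3L$. Let $\Theta_\star(E,d,c_0)$ be the set of parameters $\vartheta=(\alpha,\theta,\gamma)$ that satisfy \eqref{eq:model}, Assumption~\ref{a:bound} and $\sigma_\star^2\ge c_0d/N$. Define
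\[
\mathcal R_\star(N,d)=\max_E\ \inf_{\tilde V}\ \sup_{\vartheta\in\Theta_\star(E,d,c_0)}\Ex_\vartheta\bigg|\frac{\tilde V}{V_\star}-1\bigg|.
\]
The maximum is over networks of degree at most $d$ for which the parameter set is nonempty. The infimum is over all functions of $(E,Z,Y)$.

\begin{theorem}\label{t:minimax}
Let $0<c_0\le L^2/16$ and $\star\in\{\ind,\tot\}$. There are constants $c,C>0$, depending only on $r_1$, $L$ and $c_0$, such that for all $N\ge4$ and $2\le d\le N$,
\[
c\min\Big\{1,\frac1d+\frac d{\sqrt N}\Big\}\le\mathcal R_\star(N,d)\le C\min\Big\{1,\frac1d+\frac d{\sqrt N}\Big\}.
\]
Moreover, on every network of degree at most $d$ and for every $\vartheta\in\Theta_\star(E,d,c_0)$, the estimator \eqref{eq:Qhat} satisfies
\[
\Ex_\vartheta(\hat V_\star/V_\star-1)^2\le C(d^{-2}+d^2/N).
\]
\end{theorem}

Theorem~\ref{t:minimax} shows that $\mathcal R_\star(N,d)\to0$ if and only if $d\to\infty$ and $d=o(\sqrt N)$. The error is smallest at $d\asymp N^{1/4}$, where it is of order $N^{-1/4}$. The networks in the lower bound have average degree of order $d$, and the variances are of order $d/N$.

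\begin{remark}
The threshold $\sqrt N$ also appears in \citet{lu}, where it marks the density beyond which $\hat\tau_\star$ may be inconsistent. The reason for it here is different. In our lower bound $\hat\tau_\star$ is consistent for every $d=o(N)$. The network has about $N/d$ components, and baselines in the null space of $E^\top$ leave each component with information of order $1/d$ about $Q$. The total information is of order $N/d^2$.
\end{remark}

\section{Asymptotic normality and confidence interval}\label{sec:ci}

We now allow regression adjustment. Let $W_i\in\mathbb R^K$ be fixed regressors, such as an intercept, leading eigenvectors of $EE^\top$, or baseline covariates. For $\beta=(\beta_0,\beta_1)$, define the residuals $e_i(\beta)=Y_i-\beta_{Z_i}^\top W_i$. Let $\hat\beta_z$ be the least squares coefficient in arm $z$. The adjusted estimators of \citet{lu} are
\[
\hat\tau^\ev_\ind=\frac{X^\top E^\top e(\hat\beta)}{Ns},\qquad \hat\tau^\ev_\tot=\hat\tau_\dir+\hat\tau^\ev_\ind.
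\]
We allow $K=0$, which gives the Horvitz--Thompson estimators.

\begin{assumption}\label{a:W}
The dimension $K$ is fixed, $\max_i\|W_i\|=O(1)$, and $N^{-1}\sum_iW_iW_i^\top=I_K$.
\end{assumption}

The oracle coefficients are $\beta^\circ_z=N^{-1}\sum_iW_i\,\Ex(Y_i\mid Z_i=z)$. Put
\[
e^\circ=e(\beta^\circ),\qquad v^\circ=E^\top\Ex e^\circ,\qquad V_\circ=\Var(X^\top E^\top e^\circ),\qquad \sigma_\circ^2=V_\circ/(Ns)^2.
\]

\begin{assumption}\label{a:reg}
$\|E\|_\op=O(N\rho_N)$, $\ \liminf\sigma_\circ^2/\rho_N>0$, and $\max_j(v_j^\circ)^2=o(V_\circ)$.
\end{assumption}

These three conditions follow from Assumptions 3(i), 7(i) and 8 of \citet{lu}. They permit hubs whose degree far exceeds the average. The last one follows from the second if the network has degree $O(N\rho_N)$ and $\rho_N\to0$.

Let $\check\beta$ be $\hat\beta$ rounded to the nearest point of $N^{-1/2}\mathbb Z^{2K}$. This is Le Cam's discretization device \citep[Section 5.7]{vdv}, and we use it only in variance estimation. Let $\hat V^\ev$ be $\hat V_\ind$ computed from $e(\check\beta)$ in place of $Y$, with $\kappa$ replaced by $\kappa+\max_{i,z}|\check\beta_z^\top W_i|$ and with $d=N^{1/5}(N\rho_N)^{3/5}$. For any variance estimator $\tilde V$, write
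\[
\mathrm{CI}_\star(\tilde V)=\hat\tau_\star^\ev\pm z_{1-\alpha/2}\,\tilde V^{1/2}/(Ns),
\]
where $z_{1-\alpha/2}$ is the standard normal quantile.

\begin{theorem}\label{t:exact}
Suppose that Assumptions~\ref{a:bound}--\ref{a:reg} hold, $N\rho_N\to\infty$ and $N^{1/2}\rho_N\to0$. Then, for $\star\in\{\ind,\tot\}$,
\[
\frac{\hat\tau^\ev_\star-\tau_\star}{\sigma_\circ}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\hat V^\ev}{V_\circ}\xrightarrow{p}1,\qquad \Pb\{\tau_\star\in\mathrm{CI}_\star(\hat V^\ev)\}\to1-\alpha.
\]
\end{theorem}

The normal limit is essentially Theorem 5 of \citet{lu}, and we include a short proof. The other two conclusions are the new ones. One variance estimator serves both estimands because the error of $\hat\tau_\dir$ is of smaller order.

\section{Dense networks}\label{sec:dense}

\subsection{Limits of inference}

Theorem~\ref{t:minimax} rules out uniformly consistent variance estimation beyond $\sqrt N$. One might still hope that a bootstrap, a test inversion or a different center would recover the oracle length. The next result excludes this.

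\begin{theorem}\label{t:imposs}
Suppose that $d/\sqrt N\to\infty$ and $d=o(N)$. Fix $\Lambda>1$ and $\eps\in(0,1)$. There are a constant $c_0>0$ and networks $E$ of degree at most $d$ such that the following hold for $\star\in\{\ind,\tot\}$, with $\Theta=\Theta_\star(E,d,c_0)$.
\begin{itemize}
\item[(i)] Every interval $\mathcal I$ with $\liminf_N\inf_{\vartheta\in\Theta}\Pb_\vartheta(\tau_\star\in\mathcal I)\ge1-\alpha$ satisfies
\[
\liminf_N\ \sup_{\vartheta\in\Theta}\Pb_\vartheta\{\mathrm{length}(\mathcal I)\ge\Lambda\sigma_\star\}\ge1-2\alpha-\eps.
\]
\item[(ii)] Every estimator $\tilde V$ with $\inf_{\vartheta\in\Theta}\Pb_\vartheta\{\tilde V\ge(1-\eps/4)V_\star\}\to1$ satisfies
\[
\sup_{\vartheta\in\Theta}\Pb_\vartheta\big\{\tilde V\ge(2-\eps)\hat U_\star\ \text{ and }\ \hat U_\star\ge\Lambda V_\star\big\}\to1.
\]
\end{itemize}
\end{theorem}

By part (ii), a uniformly conservative estimator must essentially double $\hat U_\star$, even at parameter values where $\hat U_\star$ is already far too large.

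\subsection{A data-driven interval}

The obstruction in Theorem~\ref{t:imposs} requires large totals $B_{jl}$, and these are observed. Compute $\hat U_\ind$, $\hat Q_0$ and $B_{jl}$ from the residuals $e(\check\beta)$. Let $\hat R=(\sum_{j\ne l}B_{jl}^4)^{1/2}$ and $t_N=\log(N/d)$, and define
\[
\hat V^{\mathrm{sw}}=\begin{cases}(\hat U_\ind+\hat Q_0)_+,& t_N\hat R\le\hat U_\ind,\\ 2\hat U_\ind,&\text{otherwise.}\end{cases}
\]
The population counterpart of $\hat R$ is given by $R_\circ^2=\sum_{j\ne l}(\sum_iA_{ij}A_{il}\,\Ex e_i^\circ)^4$.

\begin{theorem}\label{t:dense}
Suppose that Assumptions~\ref{a:bound} and~\ref{a:W} hold and the network has degree at most $d$. Suppose also that $d\to\infty$, $d=o(N)$ and $\liminf N\sigma_\circ^2/d>0$. Let $\star\in\{\ind,\tot\}$.
\begin{itemize}
\item[(i)] $\liminf\Pb\{\tau_\star\in\mathrm{CI}_\star(\hat V^{\mathrm{sw}})\}\ge1-\alpha$.
\item[(ii)] If $t_NR_\circ=o(V_\circ)$, then $\hat V^{\mathrm{sw}}/V_\circ\xrightarrow{p}1$ and this coverage tends to $1-\alpha$.
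\item[(iii)] If $N\sigma_\circ^2/d\to\infty$, then $\hat U_\ind/V_\circ\xrightarrow{p}1$ and the coverage of $\mathrm{CI}_\star(\hat U_\ind)$ tends to $1-\alpha$.
\end{itemize}
\end{theorem}

By part (iii), the difficult case is a variance of exact order $d/N$. This is the order that eigenvector adjustment is designed to reach.

\section{Application example}\label{sec:ex}

\subsection{Partial interference}

Let the network consist of $N/d$ disjoint complete groups of size $d$. Let $\bar e_g$ be the sum of $\Ex e_i^\circ$ over group $g$.

\begin{corollary}\label{c:partial}
Under the conditions of Theorem~\ref{t:dense}, suppose that $t_N^2\,d\max_g\bar e_g^2=o(V_\circ)$. Then the coverage of $\mathrm{CI}_\star(\hat V^{\mathrm{sw}})$ tends to $1-\alpha$.
\end{corollary}

The condition asks that no group dominate the variance. Under the between-group homogeneity of \citet[Assumption 11]{lu}, with $W_i=1$, every $\bar e_g$ is zero. The interval is then exact for all group sizes $1\ll d\ll N$.

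Two cases with $K=0$ and $1\ll d\ll N$ show how much the variance estimator matters. In both, choose $\alpha_i$ so that $\Ex Y_i=0$.

First let $\theta_i=0$ and $\gamma_{ij}=E_{ij}/d$. Then $M^\ind$ is symmetric, and \eqref{eq:V} gives $V_\ind\sim2\,\Ex\hat U_\ind$. Omitting the reciprocal term reduces the limiting coverage of a $95\%$ interval to about $83\%$.

Next let $\gamma=0$, and let $\theta_i\in\{-1,1\}$ be constant within groups. Then $\sigma_\ind^2=2(d-1)/N$. By their Theorem 3(i), the estimator of \citet{lu} has expectation asymptotic to $d^2/N$ even before doubling, so it is too large by a factor of order $d$. Corollary~\ref{c:partial} gives exact limiting coverage in both cases.

\subsection{Local interference in a two-sided marketplace}

Let the units be the cells of an $N_R\times N_C$ array of buyers and sellers. Two cells are linked if they share a row or a column, so $d=N_R+N_C-1\ge\sqrt N$. This network always lies outside the window of Theorem~\ref{t:exact}.

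\begin{corollary}\label{c:market}
Under the conditions of Theorem~\ref{t:dense}, suppose that $\Ex e_i^\circ$ sums to zero over every row and every column. Then the coverage of $\mathrm{CI}_\star(\hat V^{\mathrm{sw}})$ tends to $1-\alpha$.
\end{corollary}

With $W_i=1$, the condition follows from the row and column homogeneity of \citet[Assumption 13]{lu}.

\section{Conclusion}\label{sec:con}

Under the bounded HATE model, when the variance is at least of order $d/N$, design-based inference on indirect and global effects need not be conservative. The variance can be estimated consistently on every network of degree at most $d$ exactly when $1\ll d\ll\sqrt N$. Beyond that window, doubling is necessary on some networks and avoidable on others.

Several questions remain. Our lower bounds concern the worst network of a given degree, and a characterization for each network is open. The results do not cover the DATE, whose variance is of the same order as Neyman's unidentified term. They also do not cover variances of order smaller than $d/N$, a growing number of regressors, or nonadditive spillovers. We have not studied finite-sample performance numerically.

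\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\medskip

Section~\ref{s:A} collects notation and basic bounds. Section~\ref{s:B} proves Propositions~\ref{p:decomp} and~\ref{p:Q} and the upper bound in Theorem~\ref{t:minimax}. Section~\ref{s:C} proves the lower bound and Theorem~\ref{t:imposs}. Section~\ref{s:D} proves Theorems~\ref{t:exact} and~\ref{t:dense} and the corollaries.

\section{Notation}\label{s:A}

We write $x\lesssim y$ if $x\le Cy$ for a constant depending only on $r_1$ and the constants in the assumptions.

\paragraph{Matrix bounds.} Let $\lambda=\|A\|_\op$, and let $|G|$ be the entrywise absolute value of $G$. Since $s\le1/2$, the row sums and the operator norm of $|G|$ are at most $L$. Define $\Psi=A^\top|G|$ and $\delta_p=\sum_i|G_{ip}|$. Then
\begin{gather}
|M^\star_{jp}|\le\Psi_{jp}\le\delta_p,\qquad \|\delta\|^2\le L^2N,\label{eq:f1}\\
\sum_p\Psi_{jp}\le Ln_{jj},\qquad \sum_p\Psi_{jp}^2\le L^2n_{jj},\qquad \sum_ln_{jl}^2\le\lambda^2n_{jj},\label{eq:f2}\\
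\|\Psi\|_\op\le L\lambda,\qquad \|\Psi\|_F^2\le L^2N\lambda.\label{eq:f3}
\end{gather}
For the last two bounds in \eqref{eq:f2}, apply $|G|^\top$ and $A^\top$ to the $j$th column of $A$, whose squared norm is $n_{jj}$. For the last bound in \eqref{eq:f3}, use $\sum_jn_{jj}=\mathbf 1^\top A\mathbf 1\le N\lambda$.

\paragraph{Discrete derivatives.} We use the standard calculus for Bernoulli variables; see \citet{privault}. For a function $f$ of $Z$, let $f^{j,z}$ be $f$ with $Z_j$ set to $z$. Define
\[
D_jf=s(f^{j,1}-f^{j,0}),\qquad P_jf=r_0f^{j,1}+r_1f^{j,0}.
\]
Neither depends on $Z_j$, and operators with different indices commute. Also $\Ex(P_jf)^2\lesssim\Ex f^2$. Checking the two values of $Z_j$ gives
\begin{equation}\label{eq:mult}
X_jf=X_jP_jf+D_jf,\qquad D_j(f^2)=2fD_jf+(\omega-2X_j)(D_jf)^2.
\end{equation}
Write $|Df|^2=\sum_p(D_pf)^2$ and $|D^2f|^2=\sum_{p,q}(D_pD_qf)^2$. The products $X_S=\prod_{j\in S}X_j$ form an orthonormal basis. If $f=\sum_S\hat f(S)X_S$, then
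\begin{equation}\label{eq:fourier}
\Ex|Df|^2=\sum_S|S|\hat f(S)^2,\qquad \Ex|D^2f|^2=\sum_S|S|(|S|-1)\hat f(S)^2.
\end{equation}
In particular, $\Var(f)\le\Ex|Df|^2$. If $f$ is affine in $X$, then $D_pf$ is its coefficient on $X_p$, and expanding the fourth power gives $\Ex(f-\Ex f)^4\lesssim|Df|^4$.

\section{Bias and variance of the variance estimators}\label{s:B}

\subsection{Proof of Proposition~\ref{p:decomp}}

Put $\tilde v_j=v_j^\star+\omega M^\star_{jj}$. Since $X_j^2=1+\omega X_j$,
\begin{equation}\label{eq:summand}
X_ju_j^\star=M^\star_{jj}+\tilde v_jX_j+\sum_{l:\,l\ne j}M^\star_{jl}X_jX_l.
\end{equation}
Summing over $j$ gives $\Ex T_\star=\tr M^\star=Ns\tau_\star$ and the equality in \eqref{eq:V}. Squaring \eqref{eq:summand} before summing gives
\begin{equation}\label{eq:EU}
\Ex\hat U_\star=\|\tilde v\|^2+\|M^\star\|_F^2,\qquad V_\star-\Ex\hat U_\star=\sum_{j\ne l}M^\star_{jl}M^\star_{lj}-\sum_j(M^\star_{jj})^2.
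\end{equation}
Thus $|V_\star-\Ex\hat U_\star|\le\|M^\star\|_F^2$, which proves the inequality in \eqref{eq:V}.

By \eqref{eq:f1}, the last sum in \eqref{eq:EU} is at most $L^2N$. This proves the final claim for $\star=\tot$. For $\star=\ind$, use $M^\ind=M-G$ and $|M_{jl}|,|G_{jl}|\le\delta_l$ to obtain
\[
\Big|\sum_{j\ne l}M^\ind_{jl}M^\ind_{lj}-Q\Big|\le3\sum_l\delta_l\sum_j|G_{lj}|\le3L^2N. \qquad\qed
\]

The second sum in \eqref{eq:V} is nonnegative, and $v-v^\ind=\Ex Y$ has bounded entries. So for either value of $\star$ we also have
\begin{equation}\label{eq:vV}
\|v\|^2+\|v^\ind\|^2\lesssim V_\star+N.
\end{equation}

\subsection{Some useful lemmas}

\begin{lemma}\label{l:U}
Under Assumption~\ref{a:bound}, $\Var(\hat U_\star)\lesssim\{\lambda^2+\max_j(v_j^\star)^2\}(\|v^\star\|^2+N\lambda)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:mult} to the summands with $j\ne p$, and bound the summand with $j=p$ directly. This gives
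\[
|D_p\hat U_\star|\lesssim\sum_j\Psi_{jp}|u_j^\star|+\sum_j\Psi_{jp}^2+(u_p^\star)^2.
\]
Square each term, sum over $p$ and take expectations. The first contributes at most $\|\Psi\|_\op^2(\|v^\star\|^2+\|\Psi\|_F^2)$. The second contributes at most $\|\Psi\|_\op^2\|\Psi\|_F^2$. The third contributes at most a constant times $\sum_p(v_p^\star)^4+\|\Psi\|_\op^2\|\Psi\|_F^2$. Now use \eqref{eq:f3}.
\end{proof}

\begin{lemma}\label{l:double}
Let $F_{jl}$, $j\ne l$, be any functions of $Z$, and put $g_j=\sum_{l:\,l\ne j}D_l(F_{jl}+F_{lj})$. Then $\Delta=\sum_{j\ne l}(X_jX_lF_{jl}-D_jD_lF_{jl})$ has mean zero, and
\[
\Ex\Delta^2\lesssim\sum_{j\ne l}\Ex\big(F_{jl}^2+|DF_{jl}|^2+|D^2F_{jl}|^2\big)+\sum_j\Ex\big(g_j^2+|Dg_j|^2\big).
\]
\end{lemma}

\begin{proof}
Two applications of \eqref{eq:mult} give
\[
\Delta=\sum_{j\ne l}X_jX_lf_{jl}+\sum_jX_jf_j,\qquad f_{jl}=P_jP_lF_{jl},\quad f_j=P_jg_j.
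\]
Here $f_{jl}$ is free of $Z_j$ and $Z_l$, and $f_j$ is free of $Z_j$. Hence both sums have mean zero.

For $|S|=k+2$, the coefficient of $X_S$ in the first sum is $\sum_{j,l\in S,\,j\ne l}\hat f_{jl}(S\setminus\{j,l\})$. This sum has $(k+2)(k+1)=2+4k+k(k-1)$ terms. By Cauchy--Schwarz and \eqref{eq:fourier},
\[
\Ex\Big(\sum_{j\ne l}X_jX_lf_{jl}\Big)^2\le\sum_{j\ne l}\Ex\big(2f_{jl}^2+4|Df_{jl}|^2+|D^2f_{jl}|^2\big).
\]
The same argument gives $\Ex(\sum_jX_jf_j)^2\le\sum_j\Ex(f_j^2+|Df_j|^2)$. Finally, $D_jP_j=0$, while $P_j$ commutes with the other derivatives and is bounded in $L^2$. So the operators $P_j$ and $P_l$ can be removed at the cost of a constant.
\end{proof}

\begin{lemma}\label{l:plain}
Suppose that Assumption~\ref{a:bound} holds and the network has degree at most $d$. Let $R^2=\sum_{j\ne l}(\Ex B_{jl})^4$. Then
\[
\Ex\hat Q_0=Q,\qquad \Var(\hat Q_0)\lesssim R^2+Nd^3,\qquad \sum_{j\ne l}\Ex(B_{jl}-\Ex B_{jl})^4\lesssim Nd^3.
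\]
\end{lemma}

\begin{proof}
Since $G_{il}=0$ unless $A_{il}=1$, we have $D_lB_{jl}=\sum_iA_{ij}A_{il}G_{il}=M_{jl}$. Similarly $D_jB_{jl}=M_{lj}$. Therefore, on any network,
\begin{equation}\label{eq:key}
D_jD_l(B_{jl}^2)=2M_{jl}M_{lj}\qquad(j\ne l).
\end{equation}
Lemma~\ref{l:double} with $F_{jl}=B_{jl}^2$ has $\Delta=2(\hat Q_0-Q)$, which proves the first claim.

The gradient of $B_{jl}$ is $G^\top$ applied to an indicator vector with $n_{jl}$ ones, so $|DB_{jl}|^2\le L^2n_{jl}$. By \eqref{eq:f2}, $\sum_{j,l}n_{jl}^2\le Nd^3$. This proves the third claim, and it gives $\sum_{j\ne l}\Ex B_{jl}^4\lesssim R^2+Nd^3$.

Each $F_{jl}$ has degree at most two and each $g_j$ has degree at most one. By \eqref{eq:fourier}, the derivative terms in Lemma~\ref{l:double} are then bounded by constant multiples of $\Ex F_{jl}^2$ and $\Ex g_j^2$. It remains to bound $g_j$. By \eqref{eq:f2} and interpolation between the $\ell_1$ and $\ell_2$ norms, each row of $\Psi$ has $\ell_{4/3}$ norm at most $Ld^{3/4}$. By \eqref{eq:mult} and H\"older's inequality,
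\[
|g_j|\lesssim\sum_{l:\,l\ne j}|B_{jl}|\Psi_{jl}+d\lesssim d^{3/4}\Big(\sum_{l:\,l\ne j}B_{jl}^4\Big)^{1/4}+d.
\]
Hence $g_j^2\lesssim\sum_{l:\,l\ne j}B_{jl}^4+d^3$, and the second claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{p:Q}}

For distinct $j,l\in J$, let $F_{jl}=B_{jl}^2-\phi_{\kappa n_{jl}}(B_{jl}-u_j)$. Set $F_{jl}=0$ for all other pairs.

{\bf Step 1. The mean.} The function $u_j-B_{jl}=\sum_iA_{ij}(1-A_{il})Y_i$ does not depend on $Z_l$. Therefore
\begin{equation}\label{eq:cancel}
D_lF_{jl}=D_l(B_{jl}^2)\qquad(j,l\in J,\ j\ne l).
\end{equation}
Put $Q_J=\sum_{j,l\in J,\,j\ne l}M_{jl}M_{lj}$. By \eqref{eq:key}, Lemma~\ref{l:double} applies with $\Delta=2(\hat Q-Q_J)$. Thus $\Ex\hat Q=Q_J$.

{\bf Step 2. Pointwise bounds.} The function $\phi_a$ is $2a$-Lipschitz and its derivative is $2$-Lipschitz. For affine $f$, it follows that
\[
|D_p\phi_a(f)|\le2a|D_pf|,\qquad |D_pD_q\phi_a(f)|\le2|D_pf||D_qf|.
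\]
For every assignment, $|B_{jl}|\le\kappa n_{jl}$, so $B_{jl}^2=\phi_{\kappa n_{jl}}(B_{jl})$. Both $|D_pB_{jl}|$ and $|D_p(B_{jl}-u_j)|$ are at most $\Psi_{jp}$. Let $\Omega_{jl}$ be the indicator of $n_{jl}\ge1$, and note that $F_{jl}=0$ when $\Omega_{jl}=0$. We obtain
\begin{equation}\label{eq:point}
|F_{jl}|\le2\kappa n_{jl}|u_j|,\qquad |D_pF_{jl}|\le4\kappa n_{jl}\Psi_{jp},\qquad |D_pD_qF_{jl}|\le4\Omega_{jl}\Psi_{jp}\Psi_{jq}.
\end{equation}

{\bf Step 3. The pair terms.} For $j\in J$, \eqref{eq:f2} and the definition of $J$ give
\[
\sum_ln_{jl}^2\le d^3,\qquad \sum_l\Omega_{jl}\le d^2,\qquad \sum_p\Psi_{jp}^2\le L^2d.
\]
Also $\Ex\|u\|^2=\|v\|^2+\|M\|_F^2\lesssim\|v\|^2+Nd$. Hence \eqref{eq:point} yields
\[
\sum_{j\ne l}\Ex F_{jl}^2\lesssim d^3(\|v\|^2+Nd),\qquad \sum_{j\ne l}\big(|DF_{jl}|^2+|D^2F_{jl}|^2\big)\lesssim Nd^4.
\]

{\bf Step 4. The terms $g_j$.} We have $g_j=0$ for $j\notin J$. By \eqref{eq:point} and \eqref{eq:f1},
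\[
|g_j|\le8\kappa\sum_ln_{jl}\delta_l=8\kappa(A^\top A\delta)_j.
\]
Therefore $\sum_jg_j^2\lesssim\lambda^4\|\delta\|^2\lesssim Nd^4$.

For the derivatives, use \eqref{eq:cancel} for $D_lF_{jl}$ and \eqref{eq:point} for $D_lF_{lj}$. For $j\in J$,
\[
|D_pg_j|\le2\Psi_{jp}\sum_l\Psi_{jl}+4\sum_{l\in J}\Omega_{jl}\delta_l\Psi_{lp}\le2Ld\,\Psi_{jp}+4(\Xi\Psi)_{jp},
\]
where $\Xi_{jl}=\Omega_{jl}\delta_l$ for $l\in J$ and $\Xi_{jl}=0$ otherwise. Since $\Omega$ is symmetric, $\|\Xi\|_F^2\le d^2\|\delta\|^2\lesssim Nd^2$. Consequently,
\[
\sum_j|Dg_j|^2\lesssim d^2\|\Psi\|_F^2+\|\Xi\|_F^2\|\Psi\|_\op^2\lesssim Nd^4.
\]
Inserting Steps 3 and 4 in Lemma~\ref{l:double} completes the proof. \qed

\subsection{Proof of the upper bound in Theorem~\ref{t:minimax}}

Here $J$ contains every unit, $\lambda\le d$ and $\max_j|v_j^\star|\le\kappa d$. Also $V_\star\ge c_0s^2Nd$. Propositions~\ref{p:decomp} and~\ref{p:Q}, Lemma~\ref{l:U} and \eqref{eq:vV} give
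\[
\Ex(\hat U_\star+\hat Q-V_\star)^2\lesssim N^2+d^3V_\star.
\]
Taking the positive part cannot increase the error. Dividing by $V_\star^2$ gives $\Ex(\hat V_\star/V_\star-1)^2\lesssim d^{-2}+d^2/N$. The estimator $\tilde V=0$ has relative error one, which accounts for the minimum with one. \qed

\section{Proof of the lower bounds}\label{s:C}

We compare two priors on the parameters \citep[Section 2.7.4]{tsy}. Write $h^2(\mathsf P,\mathsf P')=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance between laws with densities $p$ and $p'$. It is subadditive over products and does not increase under measurable maps. The total variation distance is at most $h$.

Our networks are disjoint unions of components, so $V_\star$ is the sum of their contributions. Unused units are isolated and have zero outcomes. Each component consists of \emph{sources} and \emph{receivers}. Sources have zero outcomes, receivers follow only sources, and $\theta=0$. Hence $T_\ind$ depends only on the treatments of the sources. Given those treatments, $T_\tot-T_\ind=\sum_iX_iY_i$ has mean zero. It follows that
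\begin{equation}\label{eq:totind}
V_\tot=V_\ind+\sum_i\Ex Y_i^2.
\end{equation}

\subsection{A component that conceals the reciprocal term}

Fix an even integer $m\ge2$ and an integer $k\ge1$. Constants in this section may depend on $m$. A \emph{gadget} consists of the following blocks, each with $k$ units:
\begin{itemize}
\item a source block for each $b\in\{1,\ldots,m\}$;
\item a receiver block for each $b$, whose units follow all sources in block $b$;
\item a receiver block for each pair $\{b,p\}$, whose units follow all sources in blocks $b$ and $p$.
\end{itemize}
It has $km(m+3)/2$ units and degree at most $mk+1$.

Let $\xi_b$ be $k^{-1/2}$ times the sum of $X_j$ over source block $b$. Take an orthogonal $m\times m$ matrix $H$, numbers $\zeta_{bp}=\zeta_{pb}\in[-1,1]$, and $\eta=sL/(2m^2)$. All units in a receiver block have the same outcome, given by
\begin{align*}
Y_{\{b,p\}}&=\eta\big\{\zeta_{bp}+k^{-1/2}(H_{bp}\xi_p+H_{pb}\xi_b)\big\},\\
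Y_{\{b\}}&=\eta\Big\{-\sum_{p:\,p\ne b}\zeta_{bp}+k^{-1/2}\Big(H_{bb}-\sum_{p:\,p\ne b}H_{pb}\Big)\xi_b\Big\}.
\end{align*}
This is an instance of \eqref{eq:model} with $|\gamma_{ij}|\le\eta m/(ks)$. The absolute row and column sums of $\gamma$ are at most $\eta m^2/s=L/2$, and $|\alpha_i|\le\eta m+L/2\le L$. So Assumption~\ref{a:bound} holds.

The numbers $\zeta_{bp}$ cancel from the follower totals:
\begin{equation}\label{eq:gadget}
Y_{\{b\}}+\sum_{p:\,p\ne b}Y_{\{b,p\}}=\eta k^{-1/2}(H\xi)_b.
\end{equation}
Thus $v^\ind=0$. Also $M^\ind_{jl}=\eta H_{bp}$ for sources $j$ in block $b$ and $l$ in block $p$, and the other entries are zero. Let $H^{\rm s}=(H+H^\top)/2$. By \eqref{eq:V}, \eqref{eq:EU} and \eqref{eq:totind}, one gadget contributes
\begin{equation}\label{eq:contrib}
\eta k\tr H\ \text{ to }Ns\tau_\star,\qquad 2\eta^2k^2\|H^{\rm s}\|_F^2+O(k)\ \text{ to }V_\star,\qquad \eta^2k^2m+O(k)\ \text{ to }\Ex\hat U_\star.
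\end{equation}

We now define two priors. Under both, the $\zeta_{bp}$ with $b<p$ are independent of each other and of $H$, with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let $O$ be uniformly distributed on the orthogonal group. Using blocks of size $m/2$, set
\[
\Pi_1:\ H=O\begin{pmatrix}I&0\\0&-I\end{pmatrix}O^\top,\qquad
\Pi_0:\ H=tI+\sqrt{1-t^2}\;O\begin{pmatrix}0&I\\-I&0\end{pmatrix}O^\top.
\]
Here $t$ is independent of $O$, and $(1+t)/2\sim\mathrm{Beta}(m/4,m/4)$. Thus $\Ex t=0$ and $\Ex t^2=2/(m+2)$. Both matrices are orthogonal, and
\begin{equation}\label{eq:two}
(\tr H,\ \|H^{\rm s}\|_F^2)=\begin{cases}(0,\ m)&\text{under }\Pi_1,\\ (mt,\ mt^2)&\text{under }\Pi_0.\end{cases}
\end{equation}

\begin{lemma}\label{l:hell}
Let $\mathsf P_a$ be the law of the treatments and outcomes of one gadget when its parameters are drawn from $\Pi_a$. Then $h^2(\mathsf P_0,\mathsf P_1)\le\pi^2m/k$.
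\end{lemma}

\begin{proof}
Fix a unit vector $x$. Under $\Pi_0$, $x^\top Hx=t$. Under $\Pi_1$, $(1+x^\top Hx)/2$ is the squared length of the projection of $x$ on a uniformly random subspace of dimension $m/2$. This has the $\mathrm{Beta}(m/4,m/4)$ law. So $x^\top Hx$ has the same law under both priors.

Under both priors, $Hx$ is a unit vector whose law is invariant under all orthogonal maps that fix $x$. Such a law is determined by that of $x^\top Hx$. Since $H$ is independent of $Z$, the pair $(Z,H\xi)$ has the same law under $\Pi_0$ and $\Pi_1$.

By \eqref{eq:gadget}, the data are a fixed function of $(Z,H\xi,\zeta+w)$, where
\[
w_{bp}=k^{-1/2}(H_{bp}\xi_p+H_{pb}\xi_b),\qquad b<p.
\]
The triple $(Z,H\xi,\zeta)$ has the same law under both priors. The function $\sqrt f$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence shifting $f$ by $y$ moves it by at most $\pi^2y^2/4$ in squared Hellinger distance.

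Condition on $(Z,H)$ and use subadditivity. Under either prior, the squared Hellinger distance between the laws of $(Z,H\xi,\zeta+w)$ and $(Z,H\xi,\zeta)$ is at most
\[
\frac{\pi^2}4\sum_{b<p}\Ex w_{bp}^2=\frac{\pi^2}{4k}\sum_{b\ne p}\Ex H_{bp}^2\le\frac{\pi^2m}{4k}.
\]
The triangle inequality for $h$ finishes the proof.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{t:minimax}}

{\bf Step 1. A fixed part of the network.} We use at most half of the units to ensure $\sigma_\star^2\ge c_0d/N$. Let $k'=\max\{1,\lfloor d/4\rfloor\}$, so that $k'\ge d/8$ and $k'+1\le d$. Form $\lfloor N/(4k')\rfloor\ge N/(8k')$ components, each with $k'$ receivers who follow the same $k'$ sources. Give these receivers the constant outcome $L/\sqrt{k'}$.

Each such component contributes $L^2k'^2$ to $V_\ind$. So their total contribution $V_{\rm fix}$ to $V_\star$ satisfies $L^2Nd/64\le V_{\rm fix}\lesssim Nd$. Since $s^2\le1/4$, every parameter value below has $\sigma_\star^2\ge L^2d/(16N)$. Every one also has $V_\star\lesssim Nd$.

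{\bf Step 2. The term $1/d$.} This is Neyman's argument. Add $\lfloor N/4\rfloor$ pairs, each with a source $j$ and a receiver $i$. Draw independent uniform signs $\epsilon_i$. Under one prior let $Y_i=L\epsilon_i/2$, and under the other let $Y_i=L\epsilon_i(2Z_j-1)/2$.

The data have the same law under both priors. The variance of $X_jY_i$ is $L^2/4$ under the first and $(r_0-r_1)^2L^2/4$ under the second, while $Y_i^2$ is the same. So $V_\star$ is constant under each prior, and the two values differ by $s^2L^2\lfloor N/4\rfloor$. Every estimator therefore has expected absolute error at least of order $N$ at some parameter value. This gives $\mathcal R_\star(N,d)\gtrsim1/d$.

{\bf Step 3. The term $d/\sqrt N$.} Let $C_1$ be a large constant. If $d^2\le C_1\sqrt N$, then $d/\sqrt N\le C_1/d$ and Step 2 suffices. Suppose that $d^2>C_1\sqrt N$, and put
\[
m=2,\qquad k=\lfloor d/1280\rfloor,\qquad n=\lfloor N/(10k)\rfloor\ge128,\qquad \eps=\min\Big\{\frac12,\ \frac1{8\pi}\sqrt{\frac kn}\Big\}.
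\]
Then $nk\asymp N$ and $\eps\asymp\min\{1,d/\sqrt N\}$. Both $k$ and $k\eps$ exceed any given constant if $C_1$ is large enough. In particular, we may assume $n\eps^2\ge32$.

In place of the pairs, add $n$ gadgets, which use at most $N/2$ units. Draw their parameters independently from one of the mixtures
\[
\Pi_\pm=(1/2\pm\eps)\Pi_1+(1/2\mp\eps)\Pi_0.
\]
Let $p_0$ and $p_1$ be densities of $\mathsf P_0$ and $\mathsf P_1$. By Lemma~\ref{l:hell}, the two laws of the data from one gadget satisfy
\[
h^2(\mathsf P_+,\mathsf P_-)\le4\eps^2\int\frac{(p_1-p_0)^2}{p_1+p_0}\le8\eps^2h^2(\mathsf P_0,\mathsf P_1)\le\frac{16\pi^2\eps^2}k\le\frac1{4n}.
\]
Hence the two laws of the full data are within total variation distance $1/2$.

Let $S$ be the sum of $\|H^{\rm s}\|_F^2$ over the gadgets. By \eqref{eq:two}, its terms lie in $[0,2]$ and have mean $3/2\pm\eps$. By Chebyshev's inequality, $S$ is within $n\eps/2$ of its mean with probability at least $1-4/(n\eps^2)\ge7/8$. By \eqref{eq:contrib},
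\[
V_\star=V_{\rm fix}+2\eta^2k^2S+O(nk).
\]
Put $V_{\rm mid}=V_{\rm fix}+3\eta^2k^2n$ and $\Gamma=\eta^2k^2n\eps/2$. Since $k\eps$ is large, the remainder $O(nk)$ is at most $\Gamma$ in absolute value. So $V_\star\ge V_{\rm mid}+\Gamma$ with probability at least $7/8$ under $\Pi_+$. Likewise, $V_\star\le V_{\rm mid}-\Gamma$ with probability at least $7/8$ under $\Pi_-$.

For any estimator, the total variation bound gives
\[
\Pb_+(\tilde V\le V_{\rm mid})+\Pb_-(\tilde V>V_{\rm mid})\ge1/2.
\]
Under one of the two priors, therefore, $|\tilde V-V_\star|\ge\Gamma$ with probability at least $1/8$. It follows that $\mathcal R_\star(N,d)\gtrsim\Gamma/(Nd)\gtrsim\min\{1,d/\sqrt N\}$. Together with Step 2, this proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{t:imposs}}

Choose an even $m$ such that $(m+2)/4>\Lambda$ and $\Pb\{|\mathcal N(0,m/2)|<\Lambda\}<\eps$. Let $k=\lfloor(d-1)/m\rfloor$, and use $n=\lfloor2N/\{km(m+3)\}\rfloor$ gadgets with no fixed part. Then $n\to\infty$ and $n/k\to0$.

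Let $\Pb_a$ be the joint law of the parameters and data when the gadgets are drawn independently from $\Pi_a$. By Lemma~\ref{l:hell}, the total variation distance between the two laws of the data tends to zero.

Put $U_0=\eta^2k^2mn\asymp Nd$. By \eqref{eq:contrib} and Lemma~\ref{l:U}, $\hat U_\star/U_0\to1$ in probability under both laws. By \eqref{eq:two}, under $\Pb_1$ we have $\tau_\star=0$ and $V_\star/U_0\to2$. Under $\Pb_0$, let $t_1,\ldots,t_n$ be the values of $t$. Then
\[
Ns\tau_\star=\eta km\sum_gt_g,\qquad V_\star=2\eta^2k^2m\sum_gt_g^2+O(N).
\]
The law of large numbers and the central limit theorem give, under $\Pb_0$,
\begin{equation}\label{eq:P0}
\frac{V_\star}{U_0}\xrightarrow{p}\frac4{m+2},\qquad \frac{\tau_\star}{\sigma_\star}\xrightarrow{d}\mathcal N(0,m/2).
\end{equation}
For a small enough $c_0>0$, the parameters thus lie in $\Theta$ with probability tending to one under both laws.

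(i) Coverage under $\Pb_1$ gives $\Pb_1(0\in\mathcal I)\ge1-\alpha-o(1)$. This event depends only on the data, so the same bound holds under $\Pb_0$. Coverage under $\Pb_0$ gives $\Pb_0(\tau_\star\in\mathcal I)\ge1-\alpha-o(1)$. When both events occur, $\mathcal I$ has length at least $|\tau_\star|$. By \eqref{eq:P0},
\[
\Pb_0\{\mathrm{length}(\mathcal I)\ge\Lambda\sigma_\star\}\ge1-2\alpha-\eps-o(1).
\]
The supremum over $\Theta$ is at least this prior average, up to $o(1)$.

(ii) Under $\Pb_1$, we have $\tilde V\ge(1-\eps/4)V_\star\ge(2-\eps)\hat U_\star$ with probability tending to one. The event $\tilde V\ge(2-\eps)\hat U_\star$ depends only on the data, so its probability also tends to one under $\Pb_0$. By \eqref{eq:P0} and the choice of $m$, $\Pb_0(\hat U_\star\ge\Lambda V_\star)\to1$. Now pass to the supremum over $\Theta$ as in (i). \qed

\section{Proofs for the confidence intervals}\label{s:D}

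\subsection{Preliminary results}

For a nonrandom bounded $\beta$, the residuals $e(\beta)$ follow \eqref{eq:model} with the same $\gamma$ and with different bounded $\alpha$ and $\theta$. They satisfy Assumption~\ref{a:bound} with a larger $L$ and with the outcome bound $\kappa+\max_{i,z}|\beta_z^\top W_i|$. Write $T(\beta)$, $V(\beta)$ and $v(\beta)$ for the corresponding $T_\ind$, $V_\ind$ and $v^\ind$. Call a nonrandom sequence $\beta=\beta^\circ+O(N^{-1/2})$ \emph{local}.

\begin{lemma}\label{l:clt}
Suppose that Assumptions~\ref{a:bound} and~\ref{a:W} hold, and that
\[
\lambda=o(N),\qquad N\lambda=O(V_\circ),\qquad N=o(V_\circ),\qquad \max_j(v_j^\circ)^2=o(V_\circ).
\]
Then the following hold.
\begin{itemize}
\item[(i)] $(\hat\tau_\star^\ev-\tau_\star)/\sigma_\circ\xrightarrow{d}\mathcal N(0,1)$ for $\star\in\{\ind,\tot\}$.
\item[(ii)] Along every local sequence, $V(\beta)/V_\circ\to1$ and $\max_jv_j(\beta)^2=o(V_\circ)$.
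\item[(iii)] If events $\mathcal A_N(\beta)$ have probability tending to one along every local sequence, then $\Pb\{\mathcal A_N(\check\beta)\}\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypotheses imply $\lambda^2=o(V_\circ)$.

{\bf Step 1. The regression coefficients.} Each coordinate of $\sum_iZ_iW_iY_i$ has $p$th derivative $O(1+\delta_p)$. By \eqref{eq:f1}, its variance is $O(N)$. The vector has mean $Nr_1\beta_1^\circ$. Also $N^{-1}\sum_iZ_iW_iW_i^\top=r_1I+O_p(N^{-1/2})$. The control arm is the same, so $\hat\beta-\beta^\circ$ and $\check\beta-\beta^\circ$ are $O_p(N^{-1/2})$.

For fixed $C$, the ball of radius $CN^{-1/2}$ around $\beta^\circ$ contains a bounded number of grid points. For each $N$, the least favorable of these points defines a local sequence. A union bound over the points, followed by $C\to\infty$, proves (iii).

{\bf Step 2. Perturbing the coefficients.} The statistic $T(\beta)$ is affine in $\beta$. Each slope has the form $-X^\top E^\top y$, where $y_i$ is a coordinate of $W_i$ times the indicator of $Z_i=z$. These are bounded outcomes without spillovers. By Proposition~\ref{p:decomp} and \eqref{eq:f3}, each slope has mean zero and variance $O(N\lambda^2)$.

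Hence $T(\hat\beta)-T(\beta^\circ)=O_p(\lambda)$. Along a local sequence, $|V(\beta)^{1/2}-V_\circ^{1/2}|=O(\lambda)$ and $\|v(\beta)-v^\circ\|=O(\lambda)$. This proves (ii).

The statistic $Ns\hat\tau_\dir=\sum_iX_iY_i$ has mean $Ns\tau_\dir$, and its variance is $O(N)$ by the derivative bound used in Step 1. For (i), it therefore suffices to prove asymptotic normality of $T(\beta^\circ)$.

{\bf Step 3. The normal limit.} By \eqref{eq:summand},
\[
V_\circ^{-1/2}\{T(\beta^\circ)-Ns\tau_\ind\}=a^\top X+X^\top\Sigma X,
\]
where $\Sigma$ is symmetric with zero diagonal and $\|a\|^2+2\|\Sigma\|_F^2=1$. By \eqref{eq:f1}, \eqref{eq:f3} and the hypotheses, $\|\Sigma\|_\op\to0$ and $\max_j|a_j|\to0$. So the influences $a_j^2+4\sum_l\Sigma_{jl}^2$ tend to zero uniformly in $j$.

We use Theorem 2.1 of \citet{moo}. It concerns multilinear polynomials of fixed degree and unit variance in independent standardized variables with bounded third moments. If the maximal influence tends to zero, then replacing the variables by independent standard normals changes the distribution function by $o(1)$, uniformly.

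After this replacement and a rotation, our statistic becomes $\sum_j\{a_j'\chi_j+\nu_j(\chi_j^2-1)\}$. Here the $\chi_j$ are independent standard normals, the $\nu_j$ are the eigenvalues of $\Sigma$, and $\|a'\|=\|a\|$. Its log characteristic function at $x$ is
\[
\sum_j\Big\{-\mathrm ix\nu_j-\frac12\log(1-2\mathrm ix\nu_j)-\frac{x^2a_j'^2}{2(1-2\mathrm ix\nu_j)}\Big\}=-\frac{x^2}2+O\big(\max_j|\nu_j|\big).
\]
This proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{t:exact}}

Let $\bar d=N\rho_N$ and $\ell=d/\bar d$, so that $\ell^5=N/\bar d^2\to\infty$. Assumption~\ref{a:reg} gives $\lambda=O(\bar d)$ and $N\bar d=O(V_\circ)$. Thus Lemma~\ref{l:clt} applies, and $\lambda\le d$ for large $N$. By that lemma and Slutsky's theorem, it suffices to show that $(\hat U_\ind+\hat Q)/V_\circ\xrightarrow{p}1$ for the outcomes $e(\beta)$ along every local sequence.

We first bound the effect of omitting units outside $J$. We have
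\[
\sum_jn_{jj}^2=\|A^\top\mathbf 1\|^2\le N\lambda^2,\qquad \sum_j\Big(\sum_ln_{jl}\Big)^2=\|A^\top A\mathbf 1\|^2\le N\lambda^4.
\]
So at most $2N\lambda^2/d^2$ units lie outside $J$. By Cauchy--Schwarz, $\sum_{j\notin J}n_{jj}\le\sqrt2\,N\lambda^2/d$. By \eqref{eq:f2} and \eqref{eq:f3},
\[
|Q-\Ex\hat Q|\le2\Big(\sum_{j\notin J}\sum_l\Psi_{jl}^2\Big)^{1/2}\|\Psi\|_F\lesssim N\lambda(\lambda/d)^{1/2}=o(V_\circ).
\]
Proposition~\ref{p:decomp} and Lemma~\ref{l:clt}(ii) now give $\Ex(\hat U_\ind+\hat Q)/V_\circ\to1$.

Lemma~\ref{l:U}, Lemma~\ref{l:clt}(ii) and \eqref{eq:vV} give $\Var(\hat U_\ind)=o(V_\circ^2)$. Finally, Proposition~\ref{p:Q} and \eqref{eq:vV} give
\[
\frac{\Var(\hat Q)}{V_\circ^2}\lesssim\frac{\ell^4\bar d^3}{V_\circ}\lesssim\frac{\ell^4\bar d^2}N=\frac1\ell\to0. \qquad\qed
\]

\subsection{Proof of Theorem~\ref{t:dense}}

Here $\lambda\le d$, $\max_j|v_j^\circ|\lesssim d$ and $Nd=O(V_\circ)$, so Lemma~\ref{l:clt} applies. It suffices to study the variance estimators for the outcomes $e(\beta)$ along a local sequence. Let $R$ be as in Lemma~\ref{l:plain} for these outcomes. Put $b_N=(Nd^3)^{1/2}$, and note that
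\[
t_Nb_N/V_\circ\lesssim(d/N)^{1/2}\log(N/d)\to0.
\]

By \eqref{eq:V}, \eqref{eq:EU} and Lemma~\ref{l:U},
\begin{equation}\label{eq:d1}
\hat U_\ind=\Ex\hat U_\ind+o_p(V_\circ),\qquad 2\,\Ex\hat U_\ind\ge V(\beta),\qquad |\Ex\hat U_\ind-V(\beta)|\lesssim Nd.
\end{equation}
This proves (iii). Proposition~\ref{p:decomp}, Lemma~\ref{l:plain} and the triangle inequality in $\ell_4$ give
\begin{equation}\label{eq:d2}
\hat U_\ind+\hat Q_0=V_\circ+O_p(R)+o_p(V_\circ),\qquad \hat R^{1/2}=R^{1/2}+O_p(b_N^{1/2}).
\end{equation}

(i) Every subsequence has a further subsequence along which $R/V_\circ$ either tends to zero or stays bounded away from zero. In the first case, \eqref{eq:d1} and \eqref{eq:d2} show that both possible values of $\hat V^{\rm sw}$ are at least $V_\circ\{1-o_p(1)\}$. In the second case, $t_N\hat R/\hat U_\ind\to\infty$ in probability, so $\hat V^{\rm sw}=2\hat U_\ind$ with probability tending to one. Hence $\Pb\{\hat V^{\rm sw}\ge(1-\eps)V_\circ\}\to1$ for every $\eps>0$. Lemma~\ref{l:clt} gives the coverage bound.

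(ii) Changing $\beta^\circ$ to $\beta$ changes $\Ex B_{jl}$ by $O(n_{jl}N^{-1/2})$. Since $N^{-2}\sum_{j,l}n_{jl}^4\le d^5/N\le b_N^2$, we have $R\lesssim R_\circ+b_N$. Thus $t_NR=o(V_\circ)$, and \eqref{eq:d2} gives $t_N\hat R=o_p(V_\circ)$. The first branch of $\hat V^{\rm sw}$ is therefore chosen with probability tending to one. By \eqref{eq:d2}, its ratio to $V_\circ$ tends to one in probability. \qed

\subsection{Proof of Corollaries~\ref{c:partial} and~\ref{c:market}}

We check the condition of Theorem~\ref{t:dense}(ii). Under partial interference, $\sum_iA_{ij}A_{il}\Ex e_i^\circ$ equals $\bar e_g$ if $j$ and $l$ both lie in group $g$, and is zero otherwise. By \eqref{eq:vV}, $d\sum_g\bar e_g^2\lesssim V_\circ$. Hence
\[
t_N^2R_\circ^2\le t_N^2d^2\sum_g\bar e_g^4\lesssim t_N^2\,d\,\big(\max_g\bar e_g^2\big)V_\circ=o(V_\circ^2).
\]

In the marketplace, suppose that two distinct cells $j$ and $l$ share a row. Then $A_{ij}A_{il}=1$ exactly for the cells $i$ of that row, so the pair contributes zero to $R_\circ^2$. The same holds for columns. Every other pair has $n_{jl}=2$. Therefore $R_\circ\lesssim N$, while $V_\circ\gtrsim Nd\ge N^{3/2}$. It follows that $t_NR_\circ=o(V_\circ)$. \qed

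\end{document}
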